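\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\Ent{\mathrm{Ent}}
\def\vol{\mathrm{vol}}
\def\dist{\mathrm{dist}}
\def\one{\mathbf{1}}

\begin{document}

\title{Identifying the Explainable Classifiers in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anchor explains a prediction by a convex region on which the classifier is constant, and its coverage is the probability of that region. We prove that classifiers with good anchors are close to linear decision trees whose size does not depend on the dimension. For Gaussian data, the predictions that have an anchor of coverage at least $\alpha$ are reproduced up to error $\eps$ by a tree whose size depends only on $\alpha$ and $\eps$. For any log-concave data, the predictions explained by $N$ anchors are reproduced up to any fixed error by a tree of size $\exp(O(\log^3 N))$. The first bound is doubly exponential and the second is quasi-polynomial, and we show that both types of growth are necessary.
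\end{abstract}

\section{Introduction}

There are two common ways to understand a classifier. One may ask for a local \emph{explanation} of each prediction, such as an anchor: a simple region around the observation that suffices for its label \cite{Ri18}. Or one may ask for a global \emph{interpretation}, such as a small decision tree that imitates the whole model \cite{Br24}. Local explanations are popular because they appear to place no restriction on the model. Whether this is so depends on how general we require the explanations to be.

Mullins \cite{Mu19} settled the extreme case. If every point outside a negligible set lies in arbitrarily large balls of constant label, then a non-trivial classifier is a binary linear classifier. At the other extreme, merely requiring that explanations exist is a mild topological condition \cite{Mu23}. The case of practical interest lies in between, where an explanation must apply to at least a fraction $\alpha$ of the data. How to treat such a coverage guarantee is left open in \cite{Mu23}. The guarantee matters, since explanations of tiny coverage require very large samples to audit \cite{Bh24}.

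We characterize the classifiers that admit a coverage guarantee. We allow anchors of every convex shape, any number of labels, and any dimension. For Gaussian data, these classifiers are, up to small error, exactly the linear decision trees of bounded size (Theorem \ref{t:pointwise} and Corollary \ref{c:char}). For every log-concave distribution, the number of anchors needed to explain most predictions and the size of a tree needed to reproduce most predictions are quasi-polynomially related (Theorem \ref{t:joint}). Without an assumption on the distribution, the gap between them is exponential.

The closest earlier results are of two kinds. On the Boolean cube, a function whose labels are covered by few subcubes has a decision tree of quasi-polynomial size \cite{Eh89}, and polynomial size is impossible \cite{Ju99}. Related bounds on depth \cite{Sm02} have been applied to explanations \cite{Bl21}. These arguments use the fact that a large subcube has few defining constraints, which fails for convex sets. In Gaussian space, De, Nadimpalli, O'Donnell and Servedio \cite{De24} proved that an intersection of halfspaces at bounded distance from the origin is close to an intersection of boundedly many halfspaces, and Nadimpalli \cite{Na26} sharpened the bound. In our terms, one label is then convex and the other is explained by halfspaces. Their conclusion is stronger in that case, whereas Theorem \ref{t:pointwise} requires no label to be convex. It can be read as a relative of the junta theorems of Friedgut \cite{Fr98} and Austin \cite{Au16} with no preferred coordinates. We know of no earlier dimension-free result for general convex anchors other than the exponential bound in Section \ref{s:coverage}.

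Section \ref{s:formal} fixes the framework, and Section \ref{s:coverage} defines coverage and states the results. Section \ref{s:pointwise} treats pointwise coverage, and Section \ref{s:joint} treats finitely many anchors. Section \ref{s:limits} proves the lower bounds, and Section \ref{s:conclusion} lists what remains open.

\section{A Formal Approach to Interpretable Classifiers} \label{s:formal}

A \emph{classifier} is a partition of $\RR^n$ into Borel sets called \emph{labels}, and $f(x)$ denotes the label of $x$.\footnote{The refinement set of \cite{Mu19} may be regarded as one more label. It contains no anchor.} Data are drawn from a probability measure $\mu$. Two classifiers are \emph{within $\eps$} if they disagree on a set of measure at most $\eps$.

A \emph{linear decision tree} is a finite binary tree whose internal nodes test whether an affine function of $x$ is nonnegative and whose leaves carry labels. Its \emph{size} is its number of leaves. The trees of size two are the binary linear classifiers.

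We call $\mu$ \emph{log-concave} if it has a density whose logarithm is concave, with the value $-\infty$ allowed. Examples are nondegenerate Gaussians, products of exponential distributions, and the uniform distribution on any convex body. We write $\gamma$ for the standard Gaussian measure, $\Pi_V$ for orthogonal projection onto $V$, $\Ent$ for discrete entropy, and $h$ for differential entropy. Logarithms are natural, and $c, C$ are positive absolute constants that may change from line to line.

We use the following standard facts.\footnote{See \cite{Lo07} for (L1) and (L2), \cite{Bo11} for (L3), \cite{Le91} for (G1) and (G2), and \cite{OD14} for (G3).}
\begin{itemize}
\item[(L1)] Products, marginals and convolutions of log-concave functions are log-concave. In particular, conditioning on a convex set preserves log-concavity.
\item[(L2)] A real log-concave variable $Y$ with standard deviation $\sigma$ has density at most $1/\sigma$ and exceeds its mean with probability at least $1/e$. If $\EE Y^2 = 1$, then $\EE|Y| \geq c$ and $\EE e^{c|Y|} \leq C$.
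\item[(L3)] If $X$ has a log-concave density $g$ on $\RR^r$, then $\EE \log(\|g\|_\infty / g(X)) \leq r$. Equivalently, $h(X) \leq r - \log \|g\|_\infty$.
\item[(G1)] Under $\gamma$, a $1$-Lipschitz function $F$ has variance at most $1$, and $\Pr[F \leq \EE F - s] \leq e^{-s^2/2}$ for $s \geq 0$.
\item[(G2)] (Sudakov) If $\EE \sup_{u \in U} \langle u, Z \rangle \leq R$ for $Z \sim \gamma$, then $U$ is covered by at most $\exp(CR^2/\eta^2)$ balls of radius $\eta$ with centers in $U$.
\item[(G3)] (Hypercontractivity) If $X', X''$ are standard Gaussian vectors with correlation $\varrho \in [0,1]$, then $\EE F(X')H(X'') \leq \|F\|_{1+\varrho^2} \|H\|_2$, with norms taken under $\gamma$.
\item[(DV)] (Donsker--Varadhan) For probability measures $P, Q$, we have $\EE_P \psi \leq \KL(P \| Q) + \log \EE_Q e^{\psi}$.
\end{itemize}

\section{Explainability by Convex Anchors} \label{s:coverage}

An \emph{anchor} for $f$ is a non-empty open convex set on which $f$ is constant. It explains each point it contains. The balls of \cite{Mu19} and the rectangles of \cite{Ri18} (with perfect precision) are special cases. As in \cite{Ri18, Mu23}, the \emph{coverage} of an anchor $A$ is $\mu(A)$. Unlike the radius used in \cite{Mu19}, this quantity does not depend on the scale of the features. We write $E_\alpha$ for the set of points that have an anchor of coverage at least $\alpha$.

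Interpretable classifiers are explainable. For a tree of size $S$ and a measure with a density, the interiors of the leaves give at most $S$ anchors that explain almost every point. Moreover, $\mu(E_{\eps/S}) \geq 1 - \eps$, because the leaves of measure less than $\eps/S$ have total measure at most $\eps$.

Our concern is the converse. Given anchors $A_1, A_2, \ldots$, write $i \nsim j$ if $A_i$ and $A_j$ have different labels. Such anchors are disjoint, so there is an affine \emph{separator} $\ell_{ij}$ with
\[
\ell_{ij} > 0 \text{ on } A_i, \qquad \ell_{ji} = -\ell_{ij}.
\]
Testing the sign of $\ell_{ij}(x)$ rules out one of the two anchors. Hence the predictions explained by $N$ anchors are reproduced by a tree of size $2^{N-1}$. For $N = 2$ this is the binary linear classifier.

This argument says nothing about $E_\alpha$. Anchors of large coverage may overlap almost entirely, each adding only a thin spike to a common bulk, so $\alpha$ does not bound $N$. Our first result shows that the classifier is simple nevertheless.

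\begin{thm} \label{t:pointwise}
Let $\mu$ be a nondegenerate Gaussian measure on $\RR^n$, let $f$ be a classifier, and let $\alpha, \eps \in (0, 1/2]$. There is a linear decision tree $g$ with
\[
\mu\{x \in E_\alpha : g(x) \neq f(x)\} \leq \eps
\]
that depends on at most $\exp((\alpha\eps)^{-C})$ linear functions of $x$ and has size at most $\exp\exp((\alpha\eps)^{-C})$.
\end{thm}

Together with the remark on leaves above, this gives the characterization.

\begin{cor} \label{c:char}
For a family of classifiers on Gaussian spaces of arbitrary dimensions, the following are equivalent.
\begin{enumerate}
\item For each $\eps > 0$ there is $\alpha > 0$ such that every member is within $\eps$ of a classifier with $\mu(E_\alpha) \geq 1 - \eps$.
\item For each $\eps > 0$ there is $S$ such that every member is within $\eps$ of a linear decision tree of size at most $S$.
\end{enumerate}
\end{cor}

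Our second result replaces $2^{N-1}$ by a quasi-polynomial, for every log-concave distribution.

\begin{thm} \label{t:joint}
Let $\mu$ be log-concave on $\RR^n$, let $E$ be the union of $N$ anchors for a classifier $f$, and let $\eps \in (0, 1/2]$. There is a linear decision tree $g$ of size at most
\[
\exp\big(C \log^3(N/\eps) \log(1/\eps)\big)
\]
with $\mu\{x \in E : g(x) \neq f(x)\} \leq \eps$. If the anchors are axis-parallel rectangles, then each test of $g$ involves at most $C \log(N/\eps)$ features.
\end{thm}

Giving each anchor its own label yields a purely geometric statement. Every partition of a convex body into $N$ convex pieces is refined, outside one percent of the volume, by a binary space partition with $\exp(O(\log^3 N))$ cells. The classical bounds for exact binary space partitions have the dimension in the exponent \cite{Pa90}.

\section{Positive Pointwise Coverage} \label{s:pointwise}

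We prove Theorem \ref{t:pointwise} through three lemmas. The first controls the separators of a single anchor. The second shows that separators shared by the anchors of two nearby random points lie near one fixed subspace. The third deduces that this subspace distinguishes nearby points that are far from their separators and have different labels. The proof of the theorem then removes the need for such a margin.

By an affine change of coordinates, let $\mu = \gamma$. The set $E = E_\alpha$ is the union of countably many anchors $A_1, A_2, \ldots$ of coverage at least $\alpha$, and we may assume that they carry at least two labels. For $x \in E$, let $k(x)$ be the least $i$ with $x \in A_i$. Write $\ell_{ij}(x) = \langle u_{ij}, x \rangle - b_{ij}$ with $|u_{ij}| = 1$, and put $R = 3\sqrt{2\log(1/\alpha)} \geq 3$. Both sides of a separator have measure at least $\alpha$, so $|b_{ij}| \leq R/3$. Define
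\[
d_i(x) = \inf_{j \nsim i} \ell_{ij}(x), \qquad U_i = \{\pm u_{ij} : j \nsim i\}, \qquad \|z\|_i = \sup_{u \in U_i} \langle u, z \rangle.
\]
The \emph{depth} $d_i$ is concave, and it is nonnegative on $A_i$. If $i \nsim j$, then $d_i + d_j \leq 0$. Thus all indices for which a point has positive depth carry the same label.

\begin{lem} \label{l:depth}
Let $Z \sim \gamma$ and $t = \alpha/(6R)$. For every $i$, we have $\EE\|Z\|_i \leq R$ and $\Pr[d_i(Z) \geq t] \geq \alpha/2$.
\end{lem}

\begin{proof}
The function $F(z) = \sup_{j \nsim i} \langle -u_{ij}, z \rangle$ is $1$-Lipschitz and at most $R/3$ on $A_i$. By (G1), $\EE F(Z) \leq 2R/3$ and $\EE|F(Z) - F(-Z)| \leq 2$. Hence $\|Z\|_i = \max(F(Z), F(-Z))$ has mean at most $2R/3 + 1 \leq R$.

For the second claim we follow the anti-concentration argument of \cite{Ch15}. By a monotone limit, it suffices to treat finitely many distinct variables $\xi_j = -\ell_{ij}(Z)$. Their maximum has density
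\[
p(s) = \sum_j \varphi(s - b_{ij}) \Pr[\xi_l < s \text{ for all } l \neq j \mid \xi_j = s],
\]
where $\varphi$ is the standard normal density. Each $\xi_l$ equals $\varrho_{lj}\xi_j$, with $\varrho_{lj} \leq 1$, plus a remainder, and the remainders are independent of $\xi_j$. So the conditional probability is nondecreasing in $s$. For $s \in [-1, 0]$ and $s' \in [s, s + 1/R]$, we have $\varphi(s' - b_{ij}) \geq \varphi(s - b_{ij})/e$, and hence $p(s') \geq p(s)/e$. Therefore $p \leq eR$ on $[-1, 0]$. The maximum is negative on $A_i$, so it is at most $-t$ with probability at least $\alpha - eRt \geq \alpha/2$.
\end{proof}

The next lemma adapts the principle, proved by hypercontractivity in \cite{BM11}, that two correlated observers can rarely agree on a value of high entropy.

\begin{lem} \label{l:shared}
Let $x \mapsto i(x)$ be a measurable choice of index, and put $U(x) = U_{i(x)}$. Let $\sigma, \Delta \in (0,1)$ and $J \geq 1$, and let $X', X''$ be standard Gaussian vectors with correlation $1 - \sigma^2$. There is a subspace $V$ of dimension at most $\exp(C(J + R^2)\sigma^{-4}\Delta^{-2})$ such that, with probability at least $1 - e^{-J}$, every vector in $U(X') \cap U(X'')$ is within distance $\Delta$ of $V$.
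\end{lem}

\begin{proof}
Put $\eta = \sigma\Delta/30$. By (G2), each $U(x)$ has an $\eta$-net $v_1(x), \ldots, v_M(x) \in U(x)$, depending only on $i(x)$, with $M \leq \exp(CR^2/\eta^2)$. Let
\[
\beta = \frac{180\,(J + \log(2M^2))}{\sigma^2\Delta^2}, \qquad \tau = e^{-\beta\Delta^2/25}.
\]
Call a unit vector $u$ \emph{popular} if $\gamma\{x : \dist(u, U(x)) \leq \Delta/5\} \geq \tau$. Consider a set of popular vectors at pairwise distances greater than $4\Delta/5$. For each $x$, at most $M$ of them are within $\Delta/5$ of $U(x)$, so the set has at most $M/\tau$ members. Let $V$ be the span of a maximal such set. It has the stated dimension, and every popular vector is within $4\Delta/5$ of $V$.

If the conclusion fails for $(X', X'')$, then for some $k, l$ the vector $v_k(X')$ is unpopular and $|v_k(X') - v_l(X'')| \leq 2\eta$. Fix $k, l$, and let $p$ be the probability of this event. For an independent $G \sim \gamma$, set $\phi_G(u) = \exp(\sqrt{2\beta}\langle G, u \rangle - 2\beta)$. For unit vectors $u, v$,
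\[
\EE_G\, \phi_G(u)\phi_G(v) = e^{-\beta|u - v|^2}.
\]
Let $F_G(x) = \phi_G(v_k(x))\,\one[v_k(x) \text{ is unpopular}]$ and $H_G(x) = \phi_G(v_l(x))$. Then $\EE_G\|F_G\|_2^2 \leq 1$ and $\EE_G\|H_G\|_2^2 = 1$. Writing $\|F_G\|_1^2$ as an integral over two independent points gives $\EE_G\|F_G\|_1^2 \leq \tau + e^{-\beta\Delta^2/25} = 2\tau$.

Put $\vartheta = \sigma^2/2$, so that $1 + (1 - \sigma^2)^2 \leq 2/(1 + \vartheta)$. By (G3) and two uses of H\"older's inequality,
\[
e^{-4\beta\eta^2} p \leq \EE\, F_G(X')H_G(X'') \leq \EE_G \|F_G\|_1^{\vartheta}\|F_G\|_2^{1-\vartheta}\|H_G\|_2 \leq (2\tau)^{\vartheta/2}.
\]
Thus $p \leq 2\exp(-\beta\sigma^2\Delta^2/180) = e^{-J}/M^2$. Summing over $k, l$ completes the proof.
\end{proof}

\begin{lem} \label{l:deep}
Let $a, \zeta \in (0, 1/2]$, $L \geq 1$ and $s \in [1/2, 1]$. There are a subspace $V$ of dimension at most $\exp((RL/(a\zeta))^C)$ and a set $B$ of $N(0, s^2I)$-measure at most $\zeta$ with the following property. If $x, y \notin B$, $|x - y| \leq L$, and $d_i(x), d_j(y) \geq a$ for some $i \nsim j$, then $|\Pi_V(x - y)| \geq a/4$.
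\end{lem}

\begin{proof}
Put $\sigma = a/(100R)$, $\rho = \sqrt{1 - \sigma^2}$, $\Delta = a/(4L)$ and $J = \log(2/\zeta) + 4L^2/\sigma^2$. Let $i(x)$ be the least index for which $x$ has depth at least $a/2$, or $1$ if there is none. Take $V$ from Lemma \ref{l:shared} applied to $x \mapsto i(sx)$. Let $\mathcal{S}$ be the set of pairs $(w, w')$ such that $U_{i(w)} \cap U_{i(w')}$ contains a vector at distance greater than $\Delta$ from $V$.

For a point $x$, let $x' = \rho x + \sigma s Z$ with $Z \sim \gamma$, and let $x''$ be an independent copy of $x'$. Define
\[
B = \big\{x : \Pr[(x', x'') \in \mathcal{S}] \geq \tfrac12 e^{-4L^2/\sigma^2}\big\}.
\]
When $x \sim N(0, s^2I)$, the vectors $x'/s$ and $x''/s$ are standard with correlation $1 - \sigma^2$. By Markov's inequality, $B$ has measure at most $\zeta$.

Now let $x, y, i, j$ be as in the statement, and let $y' = \rho y + \sigma s Z'$ with $Z' \sim \gamma$ independent of $Z$. We have $d_i(x') \geq \rho a - (1 - \rho)R - \sigma\|Z\|_i$, which is at least $a/2$ unless $\|Z\|_i > 40R$. The same holds for $d_j(y')$. So, except with probability $1/20$, the points $x', y'$ have depth at least $a/2$ for the indices $i(x'), i(y')$, and $i(x') \nsim i(y')$. By independence, $\sigma\|Z\|_{i(y')} + \sigma\|Z'\|_{i(x')}$ has mean at most $a/50$, so it exceeds $a/2$ with probability at most $1/25$.

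Hence, with probability at least $0.9$, the vector $u = u_{i(x')i(y')}$ lies in $U_{i(x')} \cap U_{i(y')}$ and satisfies
\[
a \leq \langle u, x' - y' \rangle \leq \rho\langle u, x - y \rangle + a/2.
\]
Suppose that $|\Pi_V(x - y)| < a/4$. Then $\dist(u, V) > \Delta$, so $\Pr[(x', y') \in \mathcal{S}] \geq 0.9$. The density of $y'$ with respect to the law of $x''$ has second moment $\exp(\rho^2|x - y|^2/(\sigma s)^2) \leq e^{4L^2/\sigma^2}$. The Cauchy--Schwarz inequality gives $\Pr[(x', x'') \in \mathcal{S}] \geq 0.81\,e^{-4L^2/\sigma^2}$, contradicting $x \notin B$.
\end{proof}

A typical point need not have much depth. We produce points that do by moving toward random points of the anchors, and we use a rotation to make two such segments cross.\footnote{Rotating one Gaussian vector into another is a familiar way to bound noise sensitivity; see \cite{Ka11}.}

\begin{proof}[Proof of Theorem \ref{t:pointwise}]
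Put
\[
p = \frac{\alpha^2\eps^2}{64}, \quad m = \lceil 2/p \rceil, \quad a = \frac{t}{2m}, \quad \zeta = \frac{1}{5m^2}, \quad L = 1 + \zeta^{-1/2}.
\]
For $1 \leq l < m$, let $\lambda_l = \sqrt2\tan(l\pi/(4m)) \geq 1/m$ and $s_l = \sqrt{1 + \lambda_l^2}/(1 + \lambda_l) \in [1/2, 1]$. Apply Lemma \ref{l:deep} to each $s_l$, and let $V$ be the sum of the resulting subspaces. Enlarging a subspace preserves the conclusion of that lemma, so we may use $V$ for every $l$ and assume $V \neq \{0\}$. Its dimension $q$ is at most $\exp((\alpha\eps)^{-C})$.

Let $\xi^2 = a^2\zeta/(32q)$, and let $H \sim N(0, (1 - \xi^2)I)$ in $V$. Given $H$, let $X$ and $Y$ be independent, each distributed as $H + \xi\Pi_V Z + \Pi_{V^\perp}Z$ with $Z \sim \gamma$. Then $(X, Y)$ is a centered Gaussian pair with standard marginals, and $\Pr[|\Pi_V(X - Y)| \geq a/4] \leq \zeta$. We claim that
\begin{equation} \label{e:agree}
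\Pr[X, Y \in E \text{ and } f(X) \neq f(Y)] \leq \eps^2/4.
\end{equation}

Suppose not. Averaging over random colorings, we can color the labels red and blue so that, with probability at least $\eps^2/16$, both points lie in $E$, with $X$ red and $Y$ blue. Let $\mathbf{X}, \mathbf{D}, \mathbf{C} \in \RR^{2n}$ be independent copies of the pair $(X, Y)$, and define
\[
\mathbf{X}_\theta = \cos\theta\,\mathbf{X} + \sin\theta\,\mathbf{D}, \quad
\mathbf{D}_\theta = -\sin\theta\,\mathbf{X} + \cos\theta\,\mathbf{D}, \quad
\mathbf{Z}^{\pm}_\theta = (\mathbf{C} \pm \mathbf{D}_\theta)/\sqrt2.
\]
For each $\theta$, the pairs $\mathbf{X}_\theta = (X_\theta, Y_\theta)$, $\mathbf{Z}^+_\theta$ and $\mathbf{Z}^-_\theta$ are again independent copies of $(X, Y)$. Let $\mathcal{E}_\theta$ be the event that
\begin{itemize}
\item $X_\theta \in E$ is red, and the first point of $\mathbf{Z}^+_\theta$ has depth at least $t$ for $k(X_\theta)$; and
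\item $Y_\theta \in E$ is blue, and the second point of $\mathbf{Z}^-_\theta$ has depth at least $t$ for $k(Y_\theta)$.
\end{itemize}
By Lemma \ref{l:depth}, $\Pr[\mathcal{E}_\theta] \geq p$. Consider the angles $j\pi/(2m)$ for $1 \leq j \leq m$. Since $mp \geq 2$, inclusion--exclusion gives two of them, $\theta < \theta'$, with $\Pr[\mathcal{E}_\theta \cap \mathcal{E}_{\theta'}] \geq 1/m^2$.

Write $\theta' - \theta = l\pi/(2m)$. The identity $\mathbf{X}_{\theta'} - \mathbf{X}_\theta = \tan(\frac{\theta' - \theta}{2})(\mathbf{D}_\theta + \mathbf{D}_{\theta'})$ shows that
\[
(W, W') := \frac{\mathbf{X}_\theta + \lambda_l\mathbf{Z}^+_\theta}{1 + \lambda_l} = \frac{\mathbf{X}_{\theta'} + \lambda_l\mathbf{Z}^-_{\theta'}}{1 + \lambda_l}.
\]
This pair is distributed as $s_l(X, Y)$. On $\mathcal{E}_\theta$, the first expression and concavity show that $W$ has depth at least $t\lambda_l/(1 + \lambda_l) \geq a$ for a red index. On $\mathcal{E}_{\theta'}$, the second expression shows that $W'$ has depth at least $a$ for a blue index.

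We show that these two things happen together with probability at most $4\zeta < 1/m^2$. Let $B$ be the exceptional set for $s_l$. Outside an event of probability $3\zeta$, neither point is in $B$ and $|\Pi_V(W - W')| < a/4$. Condition on projections $\Pi_V W = v$ and $\Pi_V W' = v'$ with $|v - v'| < a/4$. The components in $V^\perp$ are independent with law $N(0, s_l^2I)$. Let $K$ be the set of $z \in V^\perp$ such that $v + z \notin B$ has depth at least $a$ for a red index. Define $K'$ likewise with $v'$ and blue. By Lemma \ref{l:deep}, $\dist(K, K') \geq L - 1 = \zeta^{-1/2}$. If $K$ is non-empty, then $\dist(\cdot, K)$ has variance at most $1$ by (G1), so the product of the measures of $K$ and $K'$ is at most $\zeta$. This contradiction proves \eqref{e:agree}.

It remains to build the tree. Let $p_y = \Pr[X \in E,\ f(X) = y \mid H]$, and let $g_0(H)$ be a label maximizing $p_y$. Since $(\sum_y p_y - \max_y p_y)^2 \leq (\sum_y p_y)^2 - \sum_y p_y^2$, inequality \eqref{e:agree} gives
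\[
\Pr[X \in E,\ f(X) \neq g_0(H)] \leq \eps/2.
\]
Given $X = x$, the law of $H$ is $N((1 - \xi^2)\Pi_V x,\ \xi^2(1 - \xi^2)I)$. It changes by at most $\eps/4$ in total variation when $\Pi_V x$ moves by at most $\eps\xi/4$. A centered cube in $V$ of side $4\sqrt{q/\eps}$ contains $\Pi_V X$ with probability at least $1 - \eps/4$. Divide this cube into a grid of cells of diameter at most $\eps\xi/4$. Label each cell by $g_0(\tilde H)$, where $\tilde H$ is drawn from the conditional law of $H$ at the center of the cell. The expected error on $E$ is at most $\eps$, so some labeling achieves this error. A tree of size $(Cq/(\eps^2\xi))^q \leq \exp\exp((\alpha\eps)^{-C})$ locates the cell.
\end{proof}

\section{Finitely Many Anchors} \label{s:joint}

To prove Theorem \ref{t:joint}, we maintain a multinomial logistic model for the anchor that contains $x$. In each round, the tree draws several guesses from the model and measures the separators between the first guess and the others. We again need three lemmas. The first bounds the entropy of such measurements. The second shows that they expose a flaw in any inaccurate model. The third corrects these flaws and implements the procedure as a tree.\footnote{Sampling from exponential weights in an antisymmetric game is due to Grigoriadis and Khachiyan \cite{Gr95}. Their analysis would require a margin, which we do not have. Improving a model until no test distinguishes it from the truth follows \cite{Tr09}.}

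Let $A_1, \ldots, A_N$ be the anchors, with $N \geq 2$, and let $k(x)$ be the least $i$ with $x \in A_i$. Put $\ell_{ij} = 0$ when $A_i$ and $A_j$ have the same label. Fix $B \geq 2$ and a probability measure $\nu \leq B\mu$ with $\nu(E) = 1$. Set $D = \log(NB)$ and $r = \lceil D \rceil$.

A \emph{model} consists of a countable set of transcripts $t$, log-concave functions $\kappa_t \geq 0$ with $\sum_t \kappa_t = 1$, and affine scores $\lambda_{t,i}$ with $\sum_{t,i} \int \kappa_t e^{\lambda_{t,i}}\,d\mu = 1$. Here $\kappa_t(x)$ is the probability of having observed $t$ on input $x$. A model defines two laws for a triple $(X, T, L_0)$:
\[
P(dx, t, i) = \nu(dx)\,\kappa_t(x)\,\one[i = k(x)], \qquad
Q(dx, t, i) = \mu(dx)\,\kappa_t(x)\,e^{\lambda_{t,i}(x)}.
\]
Under $P$ the index $L_0$ is the true anchor, and under $Q$ it is the model's guess. The \emph{fit} of the model is $\Phi = \EE_P \lambda_{T,L_0}(X)$, and $\KL(P\|Q) = \KL(\nu\|\mu) - \Phi$. We consider only models with $\Phi \geq -\log N$, for which
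\begin{equation} \label{e:fit}
\Phi \leq \log B \qquad \text{and} \qquad \KL(P\|Q) \leq D.
\end{equation}

A \emph{round} proceeds as follows under both laws. Given $(X, T, L_0)$, draw $L_1, \ldots, L_r$ independently from
\[
\pi_T(i \mid X) = e^{\lambda_{T,i}(X)}/Z_T(X), \qquad Z_t = \sum_j e^{\lambda_{t,j}}.
\]
This does not change $\KL(P\|Q)$. Under $P$ the indices $L_1, \ldots, L_r$ are exchangeable given $(X, T, L_0)$, and under $Q$ all of $L_0, \ldots, L_r$ are exchangeable given $(X, T)$. Each $\pi_t(i \mid x)$ is log-concave in $x$. So under $Q$, the law of $X$ given $T$, $L_0$ and any of the other indices is log-concave.

For $i \nsim j$, define $\tau_t(i, j) > 0$ by
\[
\tau_t(i, j)^2 = \EE_Q[\ell_{ij}(X)^2 \mid T = t, L_0 = i, L_1 = j].
\]
This is symmetric in $i$ and $j$. For equal labels, put $\tau_t(i, j) = 1$. For distinct $s, u \in \{0, \ldots, r\}$, let
\[
Y_{su} = \frac{\ell_{L_sL_u}(X)}{\tau_T(L_s, L_u)} = -Y_{us}, \qquad W_{su} = \lfloor Y_{su}/\theta \rfloor,
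\]
where $\theta$ is an absolute constant chosen in Lemma \ref{l:test}. The new transcript is
\[
T' = (T, L_1, \ldots, L_r, W_{12}, \ldots, W_{1r}).
\]
It can be generated without knowing $L_0$, and the probability of each of its values is log-concave in $x$. Under $P$ we have $Y_{0s} \geq 0$. Under $Q$, all the $Y_{su}$ have the same symmetric law, and (L2) gives
\begin{equation} \label{e:moments}
\EE_Q Y_{01}^2 \leq 1, \qquad \EE_Q e^{c|Y_{01}|} \leq C, \qquad \EE_Q|Y_{01}| \geq c\,Q[L_0 \nsim L_1].
\end{equation}
By (DV), it follows that $\EE_P|Y_{su}| \leq CD$.

\begin{lem} \label{l:entropy}
Let $X$ be log-concave under a law $Q'$, let $Y \in \RR^r$ be an affine function of $X$, and let $P'$ be any other law for $X$. With the floor taken coordinatewise,
\[
\Ent_{Q'}(\lfloor Y \rfloor) \leq \KL(P'\|Q') + \EE_{P'}\|Y\|_1 + 3r.
\]
\end{lem}

\begin{proof}
Work under $Q'$. Let $V = Y + U$, where $U$ is independent and uniform on $[-1/2, 1/2]^r$. Then $V$ has a log-concave density $g$. Given $V$, each coordinate of $\lfloor Y \rfloor$ has at most two possible values, and the mutual information of $Y$ and $V$ is $h(V)$. By (L3),
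\[
\Ent(\lfloor Y \rfloor) \leq h(V) + r\log 2 \leq r(1 + \log 2) - \log\|g\|_\infty.
\]
Since $\int e^{-\|v\|_1}\,dv = 2^r$, (DV) gives
\[
2^r\|g\|_\infty \geq \EE e^{-\|V\|_1} \geq e^{-r/2}\,\EE_{Q'} e^{-\|Y\|_1} \geq \exp\big(-r/2 - \KL(P'\|Q') - \EE_{P'}\|Y\|_1\big).
\]
The lemma follows because $3/2 + 2\log 2 < 3$.
\end{proof}

A \emph{test} is a variable $\psi = b_0 + b_1Y_{01}$, where $b_0, b_1 \in [-1, 1]$ are functions of $(T', L_0)$. For each value of $(T', L_0)$, a test is affine in $X$.

\begin{lem} \label{l:test}
There is an absolute constant $\theta > 0$ such that, if $P[L_0 \nsim L_1] \geq 1/4$, then some test satisfies $\EE_P\psi - \EE_Q\psi > \theta$.
\end{lem}

\begin{proof}
Suppose not. Tests are closed under negation, so $|\EE_P\psi - \EE_Q\psi| \leq \theta$ for every test. In particular, $P$ and $Q$ differ by at most $\theta$ on events determined by $(T', L_0)$.

First, the true anchor beats the guesses only narrowly. Indeed, the test $\psi = Y_{01}$ has $Q$-mean zero, so $\EE_P|Y_{0s}| = \EE_P Y_{01} \leq \theta$ for every $s \geq 1$.

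Second, this makes the variables $Y_{0s}$ predictable from one another under $Q$. Let $S = (T, L_0, \ldots, L_r)$, and let $P_S, Q_S$ be the conditional laws given $S$. Apply Lemma \ref{l:entropy} to these laws and the vector $(Y_{0s}/\theta)_{1 \leq s \leq r}$, and average over $S$ under $P$. The chain rule for divergence and \eqref{e:fit} give
\[
\EE_P\,\Ent_{Q_S}(W_{01}, \ldots, W_{0r}) \leq D + r + 3r \leq 5r.
\]
Let $G(S) = \Ent_{Q_S}(W_{01} \mid W_{02}, \ldots, W_{0r})$. A joint entropy is at least the sum of the entropies of each coordinate given all the others. By exchangeability of $L_1, \ldots, L_r$, we obtain $\EE_P G(S) \leq 5$. Hence $Q[G(S) > 5/\beta] \leq \beta + \theta$ for every $\beta > 0$.

Let $\sigma$ be the standard deviation of $Y_{01}$ under $Q$ given $(S, W_{02}, \ldots, W_{0r})$. This conditional law is log-concave or a point mass. By (L2), each value of $W_{01}$ has conditional probability at most $\theta/\sigma$. Thus $\EE_{Q_S}\max(\log(\sigma/\theta), 0) \leq G(S)$, and Markov's inequality gives $Q[\sigma > \theta e^{5/\beta^2}] \leq 2\beta + \theta$. Since $\EE_Q\sigma^2 \leq 1$,
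\[
\EE_Q\sigma \leq \omega := \theta e^{5/\beta^2} + \sqrt{2\beta + \theta}.
\]

Third, exchange $L_0$ and $L_1$, which preserves $Q$. This negates $Y_{01}$ and turns the conditioning into $(S, W_{12}, \ldots, W_{1r})$, which is exactly $(T', L_0)$. So $m = \EE_Q[Y_{01} \mid T', L_0]$ satisfies $\EE_Q|Y_{01} - m| \leq \omega$. Consider the test $\psi = Y_{01}\one[m < 0]$. Its $P$-mean is nonnegative, while
\[
\EE_Q\psi = \EE_Q\min(m, 0) \leq \EE_Q\min(Y_{01}, 0) + \omega = -\tfrac12\EE_Q|Y_{01}| + \omega.
\]
By \eqref{e:moments}, we conclude that $\theta \geq \frac{c}{2}(\frac14 - \theta) - \omega$. This is false if we choose $\beta$ small and then $\theta$ small, both as absolute constants.
\end{proof}

\begin{lem} \label{l:weak}
Some linear decision tree of size at most $e^{CD^3}$ has error at most $1/3$ under $\nu$. Each of its nodes compares a linear combination of at most $CD$ separators with a constant.
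\end{lem}

\begin{proof}
Start with a single transcript and all scores equal to $-\log N$. While $P[L_0 \nsim L_1] \geq 1/4$, take $\psi$ from Lemma \ref{l:test}, and pass to the model with transcript $T'$ and scores
\[
\lambda_{T,L_0} + \eta\psi - \log\EE_Q e^{\eta\psi}.
\]
These scores are affine and correctly normalized. By \eqref{e:moments}, $\log\EE_Q e^{\eta\psi} \leq \eta\EE_Q\psi + C\eta^2$ for small $\eta > 0$. The fit therefore increases by at least $\eta\theta - C\eta^2$, which is a positive absolute constant for a suitable $\eta$. By \eqref{e:fit}, we stop after at most $CD$ rounds. Each round adds a multiple of one separator, and a constant, to each score.

On input $X \sim \nu$, run these rounds, draw one more guess, and output its label. This randomized procedure has error less than $1/4$. It makes $q \leq CD^2$ steps, each a measurement of some $W_{1s}$ or a draw from some $\pi_T$. We implement each step by a tree of size at most $e^{CD}$ that fails with probability at most $1/(12q)$ along a run of the exact procedure.

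For a measurement, $\EE_P|W_{1s}| \leq CD$. By Markov's inequality, it suffices to compare $Y_{1s}$ with $CDq$ consecutive multiples of $\theta$.

For a draw, take independent standard Gumbel variables $G_i$. The index maximizing $\lambda_{T,i}(X) + G_i$ has law $\pi_T(\cdot \mid X)$, and the maximum $M$ is distributed as $\log Z_T(X) + G_1$. The normalization of the model gives $\EE_P Z_T(X) \leq B$, and $\EE_P\log Z_T(X) \geq \Phi \geq -\log N$. Hence $\EE_P|M| \leq 2\log(1 + B) + \log N + C \leq CD$. Moreover, index $i$ wins by more than $\delta$ with conditional probability
\[
\frac{e^{\lambda_{T,i}(X) - \delta}}{e^{\lambda_{T,i}(X) - \delta} + \sum_{j \neq i} e^{\lambda_{T,j}(X)}} \geq e^{-\delta}\pi_T(i \mid X).
\]
So the two largest values differ by more than $\delta$ with probability at least $1 - \delta$. Take $\delta = 1/(24q)$, and take $\Lambda = CDq$ so that $P[|M| > \Lambda - 1] \leq \delta$. Scan levels from $\Lambda$ down to $-\Lambda$ in steps of $\delta$. At each level, ask for each $i$ whether $\lambda_{T,i}(X) + G_i$ reaches it, and return the first index that does. This finds the maximizer except with probability $2\delta$, and it has at most $CNDq^2 \leq e^{CD}$ leaves.

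The combined tree has size at most $e^{CDq} \leq e^{CD^3}$ and expected error at most $1/4 + 1/12$. Fix values of the Gumbel variables that achieve this error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:joint}]
We apply boosting \cite{FS97}. After $s$ trees have been chosen, let $e_s(x)$ be the number of them that err at $x$. Put $w_s = 2^{e_s - s/2}\one_E$ and $z_s = \int w_s\,d\mu$, so that $z_0 \leq 1$. While $z_s > \eps$, obtain the next tree from Lemma \ref{l:weak} with $\nu = w_s\mu/z_s$ and $B = 2^{s/2}/\eps$. Then $z_{s+1} \leq \frac{4}{3\sqrt2}z_s \leq 0.95\,z_s$.

We therefore stop with $s \leq C\log(1/\eps)$, and $D \leq C\log(N/\eps)$ throughout. The plurality vote errs at $x \in E$ only if $w_s(x) \geq 1$, so its error on $E$ is at most $z_s \leq \eps$. Running the trees in succession computes this vote within the stated size. Finally, two disjoint open rectangles have a separator that involves a single feature, which gives the last claim.
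\end{proof}

\section{Limits on the Size of the Tree} \label{s:limits}

We give three examples. They are continuous versions of the tribes and AND--OR functions familiar from Boolean complexity. The first shows that the double exponential in Theorem \ref{t:pointwise} is needed, even when the anchors cover almost half of the data.

\begin{thm} \label{t:double}
For every large $k$, there is a binary classifier on a Gaussian space with $\gamma(E_{0.49}) = 1$ such that every linear decision tree within $\eps = k^{-7}$ of it has size at least $\exp\exp(\eps^{-1/7})$.
\end{thm}

\begin{proof}
Let $\gamma_k$ be the standard Gaussian measure on $\RR^k$, with density $\varphi$. Put $\rho = k^{-4}$ and $d = \lceil 1/\gamma_k\{|z| < \rho\} \rceil$, so that $d \geq k^{4k}$ and $\log d = O(k\log k)$. Give $(y, z_1, \ldots, z_d) \in \RR \times (\RR^k)^d$ the label $1$ if $ky > \min_i|z_i|$, and the label $0$ otherwise. Almost every point has an anchor of one of the forms
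\[
\{ky > |z_i|\}, \qquad \{ky < \langle e_i, z_i \rangle \text{ for all } i\},
\]
where the $e_i$ are unit vectors. Each such anchor contains one of the two sets $\{\pm ky > \max_i|z_i|\}$. These sets have measure $1/2 - o(1)$, since $\max_i|z_i| = O(\sqrt{k\log k})$ with probability $1 - o(1)$.

Fix $y$ with $\rho \leq ky \leq (1 + 1/k)\rho$. Such $y$ have probability at least $ck^{-6}$. Since $\gamma_k\{|z| < ky\} \leq (e + o(1))/d$, label $0$ has probability at least $e^{-3}$ given $y$. We claim that label $0$ is in the minority in every convex set $K \subset (\RR^k)^d$ with $\gamma(K) \geq e^{-k^k}$. Granting this, a tree of size at most $e^{k^k}/100$ has error at least $e^{-3} - 1/100$ given $y$. Its total error then exceeds $k^{-7}$, and the theorem follows.

Under $\gamma(\cdot \mid K)$, let $g_i$ be the log-concave density of $z_i$ given $z_1, \ldots, z_{i-1}$. By the chain rule, $\sum_i\EE\,\KL(g_i\|\gamma_k) \leq k^k$. Call $i$ \emph{bad} if $g_i(w) < 0.9\varphi(0)$ for some $|w| \leq \rho$. In that case $g_i < 0.9\varphi(0)$ on an open halfspace with $w$ on its boundary, while $\varphi \geq 0.96\varphi(0)$ on the ball of radius $1/5$ about $w$. So $g_i$ and $\gamma_k$ differ by at least $k^{-k}$ in total variation. By Pinsker's inequality, the expected number of bad indices is at most $k^{3k} = o(d)$.

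Whether $i$ is bad is determined by $z_1, \ldots, z_{i-1}$. If it is not bad, then $|z_i| < \rho$ has conditional probability at least $0.9/d$, and this event forces label $1$. Hence label $0$ has probability at most $(1 - 0.9/d)^{0.9d} + o(1) < 1/2$ in $K$.
\end{proof}

The second example shows that Theorem \ref{t:joint} cannot be made polynomial. It uses a standard smoothness property, whose proof we include.

\begin{lem} \label{l:shift}
If $X \in \RR^m$ is log-concave with covariance $\Sigma$, then $X$ and $X + v$ differ by at most $88m|\Sigma^{-1/2}v|$ in total variation.
\end{lem}

\begin{proof}
We may assume that $\EE X = 0$, $\Sigma = I$, and $0 < s := 4|v| < 1$. Let $g$ be the density of $X$. By (L3), the convex set $\Gamma = \{g \geq e^{-10m}\|g\|_\infty\}$ has probability at least $0.9$. By (L2), every halfspace $\{\langle u, x \rangle > 1/4\}$ with $|u| = 1$ has probability at least $1/e - 1/4 > 0.1$. Hence $\Gamma$ contains every $w$ with $|w| \leq 1/4$.

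For such $w$, log-concavity gives $g((1 - s)x + sw) \geq e^{-10ms}g(x)$. So $(1 - s)X + sw$ differs from $X$ by at most $1 - (1 - s)^m e^{-10ms} \leq 11ms$ in total variation. Apply this with $w = 0$ and $w = v/s$, and use the triangle inequality.
\end{proof}

\begin{thm} \label{t:quasi}
For every large $k$, let $\mu$ be uniform on $[0, 1]^{k^2}$. There is a binary classifier such that $N = e^{O(k\log k)}$ rectangular anchors explain almost every point, but every linear decision tree within $1/4$ of it has size at least
\[
e^{k^2/20} \geq \exp\big(c\log^2N/(\log\log N)^2\big).
\]
\end{thm}

\begin{proof}
Put $m = k^2$ and $M = m^6$. Define $p, q$ by $(1 - q)^k = 1/2$ and $(1 - p)^k = q$. Then $1/(2k) \leq q \leq 1/k$ and $p \leq 2\log k/k$. Let the bit $b_j$ be $1$ if the fractional part of $Mx_j$ is less than $p$. Arrange the bits in $k$ rows of length $k$. Let $f = 0$ if some row is entirely zero, and $f = 1$ otherwise. Both labels have probability $1/2$. Confining $k$ coordinates to intervals certifies either a zero row or a one in every row, so $N = kM^k + (kM)^k$ anchors suffice.

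Consider a tree of size $S$. Let $K$ be a leaf, intersected with the cube, of positive volume. Let $X$ be uniform on $K$, with covariance $\Sigma$. For a set $J$ of coordinates, put $\Psi(J) = \log\det(m^3\Sigma_J)$, with $\Psi(\emptyset) = 0$. Then
\[
\Psi(J \cup \{j\}) - \Psi(J) = \log\big(m^3v(j \mid J)\big),
\]
where $v(j \mid J)$ is the mean squared error of the best affine prediction of $X_j$ from $X_J$. Choose disjoint sets $B_1, B_2$ maximizing $\Psi(B_1^c) + \Psi(B_2^c)$. Let $B = B_1 \cup B_2$ and $F = B^c$.

For $j \in B_1$, maximality gives $v(j \mid B_1^c) \leq m^{-3}$. Since $h(X_{B_1^c}) \leq 0$ and Gaussians maximize entropy,
\[
\log\vol(K) = h(X) \leq \tfrac12|B_1|\log(2\pi e/m^3) \leq -2|B_1|\log k.
\]
The same holds for $B_2$. Averaging over leaves by volume, we obtain $\EE_K|B| \leq \log S/\log k$.

For $j \in F$ and $J \in \{B_1^c, B_2^c\}$, maximality gives $(\Sigma_J^{-1})_{jj} = 1/v(j \mid J \setminus \{j\}) \leq m^3$. Add independent uniform $[0, 1/M]$ noise to the coordinates in $F$. By Lemma \ref{l:shift}, this changes the law of $X_J$ by at most $88m^{7/2}/M \leq m^{-2}$. It also makes the bits in $F$ independent Bernoulli$(p)$ variables, independent of $X$. Thus, up to total variation $m^{-2}$, the vector $b_F$ has its original product law and is independent of any one specified bit $b_j$ with $j \in B$.

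Let $a_j = \Pr[b_j = 1 \mid K]$. Let $\tilde b$ agree with $b$ on $F$ and have fresh Bernoulli$(p)$ bits on $B$. If $\tilde b$ has a zero row that contains no $j \in B$ with $b_j = 1$, then $f = 0$. By a union bound,
\[
\Pr[f = 0 \mid K] \geq \frac12 - e_K, \qquad e_K = q\sum_{j \in B}a_j + \frac2m.
\]
We have $\EE_K\sum_j a_j = pm$, and $a_j \geq p - m^{-2}$ on $F$. Therefore $\EE_K\sum_{j \in B}a_j \leq p\,\EE_K|B| + 1/m$, which gives $\EE_K e_K \leq (2\log S + 3)/k^2$.

Finally, $\Pr[f = 0 \mid K]$ has mean $1/2$, so its mean absolute deviation is at most $2\EE_K e_K$. The error of the tree is thus at least $1/2 - (4\log S + 6)/k^2$, which exceeds $1/4$ when $\log S < k^2/20$.
\end{proof}

The third example shows that Theorem \ref{t:joint} needs an assumption on the data.

\begin{thm} \label{t:general}
For every $k$, there are a distribution with a density and a binary classifier such that $2k$ rectangular anchors explain almost every point, but every linear decision tree within $0.4$ of it has size at least $2^{k/10}/100$.
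\end{thm}

\begin{proof}
Give a real $k \times k$ matrix the label $1$ if some row is entirely positive, and $0$ otherwise. The $2k$ anchors say that a given row is positive or that a given column is negative. To draw the signs, choose one of these anchors uniformly, and choose the remaining signs uniformly. Independently, give the entries magnitudes $2^{U_j}$, where the $U_j$ are independent and uniform on $[0, M]$.

Consider a tree of size less than $2^{k/10}/100$. If $M$ is large enough in terms of $k$, then with probability at least $0.99$ every nonzero test has one term, possibly the constant, that exceeds all its other terms combined in absolute value. Given such magnitudes, each test reads at most one sign.

Give weight $2^{-d}$ to a reachable leaf that fixes $d$ signs, so that the weights sum to one. The leaves with $d \leq k/10$ have total weight at least $0.99$. Given either label, such a leaf is reached with probability at least $0.9 \cdot 2^{-d}$, because the chosen row or column avoids its signs with probability at least $0.9$. The error is therefore at least $0.99^2 \cdot 0.9/2 > 0.4$.
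\end{proof}

\section{Conclusion} \label{s:conclusion}

Explanations of unlimited size force a classifier to be linear \cite{Mu19}. We have shown that, for Gaussian data, convex explanations of any fixed coverage force it to be close to a bounded tree of linear tests. For log-concave data, a list of convex explanations can be exchanged for such a tree at quasi-polynomial cost. Neither conclusion depends on the dimension or on the functional form of the model.

Several questions remain. The best exponent of $\log N$ in Theorem \ref{t:joint} lies between $2$ and $3$. We do not know the best dependence on $\alpha$ in Theorem \ref{t:pointwise}, or whether that theorem extends to all log-concave measures. Our results assert that a tree exists and do not address finding it efficiently from black-box access. They also require anchors of perfect precision, so the fuzzy explanations of \cite{Mu23} are not covered.

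\end{document}
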